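\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eul}{C_{\mathrm{E}}}

\begin{document}

\title[Infinite-order GLARMA models]{Stationarity and extinction in infinite-order GLARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much memory a Poisson GLARMA model with working residuals can have. For moving average weights $\gamma_j=cj^{-\alpha}$ with $c,\alpha>0$, we determine exactly when a stationary solution exists and when the counts die out. The borderline weights are $\gamma_j=1/j$, and for them a stationary solution exists if and only if the intercept is at least Euler's constant $0.5772\ldots$ Below this value the process survives, but it vanishes on infinitely many intervals $[n,2n]$. At this value a stationary solution exists although the waiting time for the first nonzero count has infinite mean. For more general monotone weights of order at most $1/j$, the critical intercept is $\lim_k(\gamma_1+\dots+\gamma_k-\log k)$. We also show that fractionally integrated GLARMA models have no stationary solution and die out almost surely, for every memory parameter in $(0,1)$.
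\end{abstract}

\maketitle

\section{Introduction}

Many series of counts, such as numbers of financial transactions, have slowly decaying correlations. This has motivated observation-driven models with infinitely many lags, see for instance \cite{SS19}. Whether such a recursion has a stationary solution can be a delicate matter, as the case of ARCH($\infty$) processes shows \citep{DRS08}.

The Generalized Linear Autoregressive Moving Average (GLARMA) models are among the standard observation-driven models for counts. Their stationarity was studied by Markov chain methods in \cite{DDS03}. Later results cover broad classes of observation-driven models of finite order, see \cite{WMH11}, \cite{SDR21} and \cite{ALL22}. For infinitely many lags, the usual tool is a contraction condition with summable coefficients, as in \cite{DW08}.

We consider the GLARMA model in the form used for variable selection by \cite{LOS19} and \cite{GLOS20}. With $\F_t=\sigma(Y_1,\dots,Y_t)$ and $\mathcal P$ denoting the Poisson distribution,
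\begin{equation}\label{eq:Y}
Y_t\mid\F_{t-1}\sim\mathcal{P}(e^{W_t}),\qquad W_t=b_t+Z_t,\qquad b_t=\beta_0+\sum_{i=1}^p\beta_ix_{t,i},
\end{equation}
where
\begin{equation}\label{eq:Z}
Z_t=\sum_{j=1}^{q}\gamma_jE_{t-j},\qquad E_t=Y_te^{-W_t}-1\ \ (t\geq1),\qquad E_t=0\ \ (t\leq0).
\end{equation}
These two papers allow $q=\infty$ and put no condition on the weights $\gamma_j$, while their theory concerns $q=1$. Since $E_t$ is the score divided by the conditional information, the model is also score-driven in the sense of \cite{CKL13}, and fractional weights give a Poisson version of the long memory models of \cite{JKL14}.

Our question is the following: \emph{for which weights is the model with $q=\infty$ stable?} The $E_t$ are martingale differences, so the linear theory suggests the answer $\sum\gamma_j^2<\infty$. We show that this is false. The boundary lies at the harmonic weights $\gamma_j=1/j$, and for these weights, without covariates,
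\[
\text{a stationary solution exists}\iff\beta_0\geq\Eul=0.5772\ldots,
\]
where $\Eul$ is Euler's constant. We know of no earlier existence or non-existence result for this model with non-summable weights that tend to zero.

The constant can be guessed from the first run of zeros. After $k$ initial zeros, the intensity is $\exp(\beta_0-\sum_{j\leq k}1/j)=a/k+O(k^{-2})$, with $a=e^{\beta_0-\Eul}$. The waiting time for the first nonzero count thus has a tail of order $n^{-a}$, and a renewal process with this waiting time has a stationary version exactly when $a>1$. However, a nonzero count does not erase the past in (\ref{eq:Z}), and a long run of zeros can lower the intensity long after it has ended. The renewal picture is therefore only a heuristic, and it gives the wrong answer at $a=1$.

Related phenomena are known in other models. \cite{GHH97} proved that nonnegative series built on exponential smoothing degenerate in the long run. \cite{LZ26} showed that the intercept decides stationarity at the unit root of the softplus INGARCH(1,1) model, which is Markovian. The series in our extinction criterion has the same form as in the uniqueness condition of \cite{Ber87} for chains with infinite connections. The behavior at the threshold recalls the $1/|x-y|^2$ percolation model of \cite{AN86}, which percolates at its critical point. None of these results applies here. Our proofs use martingale inequalities and induction over time scales.

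Section \ref{sec:main} states the results, Section \ref{sec:ex} applies them to usual families of weights, and Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}

\subsection{Framework}

Throughout, $q=\infty$, the covariates are deterministic and $(b_t)$ is bounded. We write
\[
\underline b=\inf_tb_t,\qquad \overline b=\sup_tb_t,\qquad \Gamma_k=\gamma_1+\dots+\gamma_k,\qquad\Gamma_0=0 .
\]
When $p=0$, a \emph{stationary solution} is a strictly stationary sequence $(Y_t,W_t)_{t\in\mathbb Z}$ in $\mathbb N\times\mathbb R$ such that
\[
W_t=\beta_0+\sum_{j\geq1}\gamma_jE_{t-j}\quad\text{and}\quad Y_t\mid\mathcal G_{t-1}\sim\mathcal P(e^{W_t}).
\]
Here $E_t=Y_te^{-W_t}-1$ for all $t\in\mathbb Z$, $\mathcal G_t=\sigma(Y_s,W_s,\,s\leq t)$, and the series is required to converge almost surely.

\subsection{Stationarity results}

We use the following assumption.

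\medskip
\noindent\textbf{(H)} The weights are nonnegative and nonincreasing, $\gamma_j\leq A/j$ for some $A>0$, and
\[
\beta_c=\lim_{k\to\infty}(\Gamma_k-\log k)\quad\text{exists in }[-\infty,+\infty].
\]

\begin{theo}\label{th:main}
Assume (H), and let $(Y_t,W_t)_{t\geq1}$ be given by (\ref{eq:Y}) and (\ref{eq:Z}).
\begin{enumerate}
\item[(i)] If $\underline b>\beta_c$, then $\sup_t\EE|W_t|<\infty$.
\item[(ii)] If $\underline b=\beta_c$ and $\gamma_{j+1}/\gamma_j$ is nondecreasing, then $(W_t)$ is tight.
\item[(iii)] If $\overline b<\beta_c$, then $(W_t)$ is not tight. Moreover, $\liminf_n\PP(Y_n=\dots=Y_{2n}=0)>0$, and almost surely $Y_n=\dots=Y_{2n}=0$ for infinitely many $n$.
\end{enumerate}
When $p=0$, a stationary solution exists in cases (i) and (ii), and none exists in case (iii).
\end{theo}

The central object of the proof is the drawdown of the cumulated residuals:
\[
M_t=E_1+\dots+E_t,\qquad D_t=\max_{0\leq s\leq t}M_s-M_t .
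\]
We shall see that a count equal to one produces a residual of at most about $e^{\beta_c-\underline b}D_t$. Hence, above the threshold, such a count cannot lift $M$ from a deep drawdown to a new maximum.

In order to restart the process at random times, we work with a larger class. Let $\CC(b)$ be the class of processes $(Y_t,W_t)_{t\geq1}$ such that $W_t$ is a real function of $Y_1,\dots,Y_{t-1}$, $Y_t\mid\F_{t-1}\sim\mathcal P(e^{W_t})$, and
\[
W_t\geq b+Z_t\quad\text{for all }t,
\]
with $Z_t$ defined by (\ref{eq:Z}). The model belongs to $\CC(\underline b)$. The influence of the remote past is measured by
\[
\Omega_T(K)=\sup_{k\geq K}\Big|\sum_{j\geq k}\gamma_jE_{T-j}\Big| .
\]
Theorem \ref{th:main} will follow from four propositions, in all of which (H) is assumed.

\begin{prop}\label{prop:draw}
For $b>\beta_c$ and every integer $r\geq0$, there is a constant $C$ such that $\EE D_n\leq Cn/(\log n)^r$ for all $n\geq2$ and all processes in $\CC(b)$.
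\end{prop}

\begin{prop}\label{prop:super}
Let $b>\beta_c$. For every integer $r\geq0$, there is a constant $C$ such that $\PP(W_t<-y)\leq Cy^{-r}$ for all $t\geq1$, $y>0$ and all processes in $\CC(b)$. Moreover,
\[
\omega_b(K):=\sup_{\CC(b)}\ \sup_T\ \EE\Big|\sum_{j\geq K}\gamma_jE_{T-j}\Big|
\]
is finite and tends to $0$ as $K\to\infty$, and $\PP(\Omega_T(K)>\eps)\leq\omega_b(K)/\eps$ in $\CC(b)$.
\end{prop}

\begin{prop}\label{prop:crit}
In case (ii) of Theorem \ref{th:main},
\begin{equation}\label{eq:U}
\lim_{K\to\infty}\sup_T\PP(\Omega_T(K)>\eps)=0\quad\text{for all }\eps>0.
\end{equation}
\end{prop}

\begin{prop}\label{prop:sub}
If $\overline b<\beta_c$, there are constants $C$ and $c_*>0$ such that the events
\[
B_n=\{Y_n=\dots=Y_{2n}=0,\ W_{2n}\leq C-\Gamma_n\}
\]
satisfy $\liminf_n\PP(B_n\mid\F_t)\geq c_*$ for every $t\geq0$.
\end{prop}

We do not prove that the stationary solution is unique, nor that its $W_t$ is a function of the past counts alone. Regression terms that cross the level $\beta_c$ are not covered by Theorem \ref{th:main}.

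\subsection{Extinction results}

We say that the process \emph{dies out} if $Y_t=0$ for all large $t$. Unlike tightness, this property does not depend on the regression part.

\begin{theo}\label{th:ext}
Assume that the weights are nonnegative and nonincreasing from some index on. The process (\ref{eq:Y})--(\ref{eq:Z}) dies out with probability one if
\[
\sum_{k\geq1}e^{-\Gamma_k}<\infty,
\]
and with probability zero otherwise. If in addition $p=0$ and $\gamma_j\sim cj^{d-1}$ with $c>0$ and $0<d<1$, there is no stationary solution.
\end{theo}

\section{Examples}\label{sec:ex}

\subsection{Power weights}

Let $p=0$ and $\gamma_j=cj^{-\alpha}$ with $c,\alpha>0$. Theorems \ref{th:main} and \ref{th:ext} cover all values of $(\alpha,c,\beta_0)$.

\medskip
\begin{center}
\begin{tabular}{lccc}
\hline
Parameters & Stationary solution & $(W_t)$ tight & Dies out\\
\hline
$\alpha>1$, or $\alpha=1$ and $c<1$ & yes & yes & no\\
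$\alpha=c=1$ and $\beta_0\geq\Eul$ & yes & yes & no\\
$\alpha=c=1$ and $\beta_0<\Eul$ & no & no & no\\
$\alpha<1$, or $\alpha=1$ and $c>1$ & no & no & yes\\
\hline
\end{tabular}
\end{center}
\medskip

\noindent In the last row tightness fails because $W_t\to-\infty$ once the process has died out.

\subsection{Fractionally integrated weights}

Let
\[
1+\sum_{j\geq1}\gamma_jz^j=(1-z)^{-d}\,\theta(z)/\phi(z),\qquad 0<d<1,
\]
where the real polynomials $\phi$ and $\theta$ equal $1$ at the origin and have no root in the closed unit disk. The usual expansion at $z=1$ gives $\gamma_j\sim cj^{d-1}$ and $\gamma_j-\gamma_{j-1}\sim c(d-1)j^{d-2}$ with $c>0$. By Theorem \ref{th:ext}, the process dies out almost surely and there is no stationary solution. This includes the range $0<d<1/2$, in which linear ARFIMA processes are stationary. The theorem gives no bound on the extinction time, which may exceed any practical sample size.

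\subsection{A stationary model with long memory}

A weaker form of long memory remains possible.

\begin{prop}\label{prop:cov}
Let $p=0$ and $\gamma_j=c/j$ with $0<c<1$. For every $\beta_0$, there is a stationary solution with $\EE e^{-W_0}<\infty$ and
\[
\mathrm{Cov}(W_0,W_h)=c^2\,\EE\big[e^{-W_0}\big]\,\frac1h\sum_{j=1}^h\frac1j,\qquad h\geq1 .
\]
In particular, the covariances are not summable.
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary computations}

Put $V_t=e^{-W_t}$ and $R_t=V_tY_t=E_t+1$. Then
\[
E_t\geq-1,\qquad\EE[E_t\mid\F_{t-1}]=0,\qquad\EE[|E_t|\mid\F_{t-1}]\leq2,\qquad\EE[E_t^2\mid\F_{t-1}]=V_t .
\]
Under (H), $W_t\geq b-\Gamma_{t-1}$ in $\CC(b)$, so $M$ is a square integrable martingale. The contribution of the first $s$ observations to $Z_{s+k}$ is
\[
F_s(k)=\sum_{j=1}^s\gamma_{j+k-1}E_{s+1-j},\qquad k\geq1 .
\]
In the model (\ref{eq:Y})--(\ref{eq:Z}), we have $W_{s+k}=b_{s+k}+F_s(k)-\Gamma_{k-1}$ when $Y_{s+1}=\dots=Y_{s+k-1}=0$. Therefore
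\begin{equation}\label{eq:run}
\PP(Y_{s+1}=\dots=Y_{s+n}=0\mid\F_s)=\exp\Big(-\sum_{k=1}^ne^{b_{s+k}+F_s(k)-\Gamma_{k-1}}\Big).
\end{equation}

The definitions also give the following \emph{restart rule}. Take a process in $\CC(b)$ and a history $(Y_1,\dots,Y_s)$ for which $F_s(k)\geq u$ for all $k$. Conditionally on this history, $(Y_{s+t},W_{s+t})_{t\geq1}$ belongs to $\CC(b+u)$. There are countably many histories, so the rule also applies at stopping times.

\begin{lemma}\label{lem:abel}
If $w_1\geq\dots\geq w_s\geq0$ and $\sum_{j\leq m}u_j\geq\sum_{j\leq m}v_j$ for all $m\leq s$, then $\sum_{j\leq s}w_ju_j\geq\sum_{j\leq s}w_jv_j$.
\end{lemma}

\begin{proof}
Sum by parts.
\end{proof}

\begin{lemma}\label{lem:bias}
For $z>0$, $\EE[R_t\ind_{\{R_t>V_t+z\}}\mid\F_{t-1}]\leq1/z$ and $\PP(R_t>V_t+z\mid\F_{t-1})\leq1/z^2$.
\end{lemma}

\begin{proof}
If $Y\sim\mathcal P(\mu)$, then $\EE[Yf(Y)]=\mu\EE f(Y+1)$. The first quantity thus equals $\PP(R_t>z\mid\F_{t-1})$. Both bounds now follow from Markov's inequality.
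\end{proof}

\subsection{Proof of Proposition \ref{prop:draw}}

Fix $\rho\in(e^{\beta_c-b},1)$. We have $M_t-M_{t-m}\geq-\min(m,\lceil D_t\rceil)$, so Lemma \ref{lem:abel} gives $Z_{t+1}\geq-\Gamma_{\lceil D_t\rceil}$. By the definition of $\beta_c$, there is a constant $C_0$ such that, in the whole class $\CC(b)$,
\begin{equation}\label{eq:VD}
V_{t+1}\leq\rho D_t+C_0 .
\end{equation}
Let $O_t=(E_t-D_{t-1})^+$ be the increment of the running maximum of $M$. Then $D_t-D_{t-1}=O_t-E_t\leq1$ and
\[
\EE D_n=\EE\max_{t\leq n}M_t=\EE\sum_{t\leq n}O_t.
\]
By (\ref{eq:VD}), for every $x>0$,
\begin{equation}\label{eq:over}
O_t\leq C_0+x+R_t\ind_{\{R_t>V_t+x\}} .
\end{equation}

We argue by induction on $r$, simultaneously for all $b>\beta_c$. The case $r=0$ holds since $D_n\leq n$. The next lemma shows that the bound of order $r$ forces deep drawdowns to last a long time.

\begin{lemma}\label{lem:linger}
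Assume Proposition \ref{prop:draw} for a given $r$ and all $b>\beta_c$. For each $b>\beta_c$, there are $c_1,c_2>0$ and an integer $\Lambda\geq2$ with the following property. For all large integers $x$, with $h(x)=\lfloor c_1x(\log x)^r\rfloor$,
\[
\PP\big(0<D_{\sigma+t}<\Lambda x\text{ for }0\leq t\leq h(x)\mid\F_\sigma\big)\geq c_2\quad\text{on }\{x\leq D_\sigma<x+1\},
\]
uniformly in $\sigma$ and in the process of $\CC(b)$.
\end{lemma}

\begin{proof}
Choose $b'\in(\beta_c,b)$ and an integer $K\geq A/(b-b')$. Let $C'$ be the constant of Proposition \ref{prop:draw} for $(b',r)$, and set
\[
\eta=(1-\rho)/8,\qquad c_1=\eta/(4C'),\qquad h=h(x).
\]
We condition on $\F_\sigma$ and take $x$ large. In particular $\max(Kx,h)\leq x^2$. Consider the martingale $X_t=D_\sigma-(M_{\sigma+t}-M_\sigma)$ and the stopping times
\[
\nu=\inf\{t:X_t<x/2\}\ \leq\ \zeta=\inf\{t:X_t\leq0\}.
\]
We have $X_t=D_{\sigma+t}$ for $t<\zeta$, and $X_\zeta^-=O_{\sigma+\zeta}$. By (\ref{eq:over}) and Lemma \ref{lem:bias}, every stopping time $\theta\leq\zeta\wedge x^2$ satisfies
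\begin{equation}\label{eq:4x}
\EE X_\theta^+=X_0+\EE X_\theta^-\leq(x+1)+(C_0+x+x^2/x)\leq4x .
\end{equation}

\emph{First step: $X$ may stay high during a time $Kx$.} By (\ref{eq:VD}) and (\ref{eq:4x}),
\[
\EE X_{\nu\wedge Kx}^2=X_0^2+\sum_{t=1}^{Kx}\EE[V_{\sigma+t}\ind_{\{\nu\geq t\}}]\leq(x+1)^2+Kx(4x+C_0)\leq7Kx^2 .
\]
By the Cauchy--Schwarz inequality, $x\leq\EE X_{\nu\wedge Kx}\leq x/2+(7Kx^2\,\PP(\nu>Kx))^{1/2}$. Hence
\[
\PP(\nu>Kx)\geq1/(28K).
\]

\emph{Second step: $X$ does not jump close to zero at time $\nu$.} Let $G$ be the event that $R_{\sigma+t}\leq V_{\sigma+t}+\eta x$ for all $1\leq t\leq h$. By Lemma \ref{lem:bias}, $\PP(G^c)\leq h/(\eta x)^2$, which tends to $0$. On $G\cap\{\nu\leq h\}$, (\ref{eq:VD}) gives
\[
X_\nu\geq(1-\rho)X_{\nu-1}-C_0-\eta x\geq3\eta x-C_0\geq\eta x .
\]

\emph{Third step: restart.} Let $G'=\{Kx<\nu\leq h,\ X_\nu\geq\eta x\}$ and $s=\sigma+\nu$. On $G'$, we have $M_s-M_{s-m}\geq0$ for $m\leq Kx$, and $M_s-M_{s-m}\geq-D_s\geq-x$ for all $m\leq s$. Lemma \ref{lem:abel} gives
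\[
F_s(k)\geq-x\gamma_{Kx}\geq-A/K\quad\text{for all }k.
\]
The process restarted at $s$ thus belongs to $\CC(b')$. By the induction hypothesis, on $G'$,
\[
\EE\Big[\max_{t\leq h}(M_{s+t}-M_s)\,\Big|\,\F_s\Big]\leq\frac{C'h}{(\log h)^r}\leq\frac{\eta x}2 ,
\]
so that $\PP(\zeta>h\mid\F_s)\geq1/2$. Now $\{\nu>Kx\}\cap G$ is contained in the disjoint union of $G'$ and $\{\nu>h\}$, and $\zeta>h$ on the latter event. Consequently,
\[
\PP(\zeta>h)\geq\tfrac12\big(\PP(\nu>Kx)-\PP(G^c)\big)\geq1/(60K).
\]
Finally, (\ref{eq:4x}) shows that $X$ reaches $\Lambda x$ by time $\zeta\wedge h$ with probability at most $4/\Lambda$. We take $\Lambda=480K$ and $c_2=1/(120K)$.
\end{proof}

\begin{proof}[End of the proof of Proposition \ref{prop:draw}]
Let $n$ be large, and let $x$ be a power of $\Lambda$ in $[n^{1/4},n^{1/2}]$. Let $\overline D_t$ be the maximum of $D$ between its last zero in $[0,t]$ and time $t$. Call $\sigma$ an \emph{$x$-entrance} if $\overline D_{\sigma-1}<x\leq\overline D_\sigma$. This implies $x\leq D_\sigma<x+1$. Let $Q_x$ be the number of $x$-entrances in $[1,n]$.

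We first bound $\EE Q_x$ from below. Since $J_t=\ind_{\{\overline D_{t-1}<x\}}$ is predictable,
\[
\EE\sum_{t\leq n}J_tO_t=\EE\sum_{t\leq n}J_t(D_t-D_{t-1})\leq(x+1)(\EE Q_x+1).
\]
Indeed, the second sum telescopes over at most $Q_x+1$ intervals, each of which ends with $D<x+1$. If $J_t=0$ and $O_t>0$, then $t$ ends an excursion of $D$ that contains an $x$-entrance. This happens at most $Q_x$ times. By (\ref{eq:over}) and Lemma \ref{lem:bias},
\begin{equation}\label{eq:Q}
\EE D_n\leq(x+1)(\EE Q_x+1)+(C_0+x)\EE Q_x+n/x\leq3x\,\EE Q_x+3n^{3/4}.
\end{equation}

Whenever the event of Lemma \ref{lem:linger} follows an $x$-entrance $\sigma\leq n$, we have $x\leq\overline D_t<\Lambda x$ on the interval $(\sigma,\sigma+h(x)]\subset[1,2n]$. These intervals are pairwise disjoint: those with different $x$ have disjoint ranges of $\overline D$, and those with the same $x$ lie in different excursions. Hence
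\[
2n\geq c_2\sum_xh(x)\,\EE Q_x.
\]
The number of values of $x$ is of order $\log n$, and $h(x)/x$ is of order $(\log n)^r$ for each of them. With (\ref{eq:Q}), we get
\[
2n\geq c_3(\log n)^{r+1}\big(\EE D_n-3n^{3/4}\big)
\]
for some $c_3>0$ that does not depend on $n$ or on the process. This is the bound of order $r+1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:super}}

We may assume $r\geq1$ and $y$ large. Fix $b'\in(\beta_c,b)$. Let $\pi_i(u)$ be the supremum of $\PP(W_{n+1}<-y)$ over $0\leq n\leq2^i$ and over $\CC(u)$. It is nonincreasing in $u$. Note that $\Gamma_{2^i}\leq2Ai$ for $i\geq1$.

Take $i\geq2$, $2^{i-1}<n\leq2^i$, $\eps=i^{-3}$ and a process in $\CC(u)$ with $u\geq b'$. Let $\tau$ be the first time $s\in[n/2,n]$ at which $M_s+\eps s=\max_{t\leq s}(M_t+\eps t)$. If there is no such time, the maximum of $M_t+\eps t$ on $[0,n]$ is attained before $n/2$, and so $D_n>\eps n/2$. By Proposition \ref{prop:draw} for $(b',r+4)$, this has probability at most $Ci^{-r-1}$.

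If $\tau$ exists, then $M_\tau-M_{\tau-m}\geq-\eps m$ for all $m\leq\tau$. Lemma \ref{lem:abel} gives $F_\tau(k)\geq-\eps\Gamma_n\geq-2Ai^{-2}$ for all $k$. Since $n-\tau\leq2^{i-1}$, the restart rule yields
\[
\pi_i(u)\leq\pi_{i-1}(u-2Ai^{-2})+Ci^{-r-1},\qquad u\geq b'.
\]
Let $m=\lfloor(y+b')/(2A)\rfloor$. For large $y$, we have $\sum_{i>m}2Ai^{-2}\leq b-b'$. Iterating, we get $\pi_i(b)\leq\pi_m(b')+Cm^{-r}$ for all $i\geq m$. Moreover $\pi_m(b')=0$, because $W_{n+1}\geq b'-2Am\geq-y$ in $\CC(b')$ when $n\leq2^m$. This proves the first assertion.

Next, split each $E_{T-j}$ according to the predictable event $\{V_{T-j}\leq\sqrt j\}$. Both parts are martingale differences. We bound the first in $L^2$, and the second in $L^1$ using the first assertion with $r=2$. For $K\geq2$, this gives
\[
\omega_b(K)\leq\Big(\sum_{j\geq K}A^2j^{-3/2}\Big)^{1/2}+C\sum_{j\geq K}\frac1{j(\log j)^2}\longrightarrow0 .
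\]
Also $\omega_b(1)\leq2\gamma_1+\omega_b(2)$. Finally, $\Omega_T(K)=0$ if $T\leq K$, and otherwise $\Omega_T(K)=\max_{t\leq T-K}|N_t|$ for the martingale
\begin{equation}\label{eq:N}
N_t=\sum_{s=1}^t\gamma_{T-s}E_s,\qquad0\leq t<T.
\end{equation}
The last assertion is therefore Doob's inequality.\qed

\subsection{Proof of Proposition \ref{prop:crit}}

At the threshold, a restart that lowers the intercept is of no use. We show that, with high probability, the martingale (\ref{eq:N}) either stays small or provides a restart that raises the intercept.

Since $\beta_c$ is finite, all weights are positive. For $\lambda\in(0,1)$,
\[
(1-\lambda)k\gamma_k\leq\Gamma_k-\Gamma_{\lfloor\lambda k\rfloor}\longrightarrow-\log\lambda,
\]
and letting $\lambda\uparrow1$ gives $\limsup k\gamma_k\leq1$. The assumption on $\gamma_{j+1}/\gamma_j$ implies that
\begin{equation}\label{eq:ratio}
j\mapsto\gamma_{j+h}/\gamma_{j+k}\ \text{ is nonincreasing and at least $1$, for }0\leq h\leq k .
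\end{equation}
Fix $\delta\in(0,1/4)$. Let $K$ be large, depending on $\delta$ only, and let $T>K$. Define
\[
\tau=\inf\{t:N_t\notin(-\delta,\delta^2)\}\wedge(T-K).
\]

\emph{First step: the size of a jump.} Let $t<\tau$, $k=T-t-1\geq K$ and $X=\delta^2-N_t\in(0,2\delta)$. Let $L$ be the smallest integer such that $\Gamma_{k+L}-\Gamma_k\geq X$. The partial sums of $u_j=\gamma_{j+k}E_{t+1-j}$ satisfy
\[
\sum_{j\leq m}u_j=N_t-N_{t-m}\geq-\min(\Gamma_{k+m}-\Gamma_k,\,X)\geq-\sum_{j\leq m\wedge L}\gamma_{j+k}.
\]
Lemma \ref{lem:abel} with $w_j=\gamma_j/\gamma_{j+k}$ gives $Z_{t+1}\geq-\Gamma_L$, and hence $V_{t+1}\leq e^{\Gamma_L-\beta_c}$.

As $k\to\infty$, uniformly in $X$, we have $\log(1+L/k)=\Gamma_{k+L}-\Gamma_k+o(1)=X+o(1)$. In particular $L\leq k$, and then $e^{\Gamma_L-\beta_c}\leq L+o(k)$. For large $K$, it follows that
\begin{equation}\label{eq:jump}
\gamma_kV_{t+1}\leq e^X-1+o(1)\leq X+5\delta^2 .
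\end{equation}

\emph{Second step: optional stopping.} We have $N_{t+1}\leq N_t+\gamma_kR_{t+1}$. By (\ref{eq:jump}), this is at most $7\delta^2$ unless $R_{t+1}>V_{t+1}+\delta^2/\gamma_k$. Lemma \ref{lem:bias} therefore gives
\[
\EE N_\tau^+\leq7\delta^2+\delta^{-2}\sum_{k\geq K}\gamma_k^2\leq8\delta^2
\]
for large $K$. Since $\EE N_\tau=0$, we get $\EE|N_\tau|\leq16\delta^2$. Hence
\[
\PP\Big(\max_{t\leq\tau}|N_t|\geq\delta\Big)=\PP(|N_\tau|\geq\delta)\leq16\delta .
\]
Outside this event, either $\tau=T-K$ or $N_\tau\geq\delta^2$.

\emph{Third step: restart.} Suppose $N_\tau\geq\delta^2$, and put $k=T-\tau-1$. All partial sums of $(\gamma_{j+k}E_{\tau+1-j})_{j\leq\tau}$ are nonnegative, and the last one is at least $\delta^2$. By (\ref{eq:ratio}) and Lemma \ref{lem:abel},
\[
F_\tau(h+1)\geq\delta^2\quad\text{for }0\leq h\leq k.
\]
Up to time $T$, the restarted process thus coincides with a member of $\CC(\beta_c+\delta^2)$, since it can be continued afterwards with equality in the definition of the class. Proposition \ref{prop:super} bounds the conditional probability that $\max_{\tau\leq t\leq T-K}|N_t-N_\tau|$ exceeds $\delta$. Altogether,
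\[
\sup_T\PP(\Omega_T(K)>2\delta)\leq16\delta+\omega_{\beta_c+\delta^2}(K)/\delta .
\]
Letting $K\to\infty$ and then $\delta\to0$ proves (\ref{eq:U}).\qed

\subsection{Proof of Proposition \ref{prop:sub}}

Choose $\delta>0$ with $\overline b+\delta<\beta_c$. There is $a\in(0,1)$ such that $e^{\overline b+\delta-\Gamma_i}\leq a/(i+1)$ for all large $i$.

Call a time $s\geq0$ \emph{good} if $F_s(k)\leq\delta$ for all $k\geq1$. Call $u$ \emph{low} if there is a good $s\leq u$ with $Y_{s+1}=\dots=Y_u=0$. The \emph{age} $\ell_u$ of a low time is the largest possible value of $u-s$. Good times are low, and events involving $\ell_u$ are understood to include the condition that $u$ is low. By (\ref{eq:run}), there is $c_0>0$ such that
\begin{equation}\label{eq:ext}
\PP(Y_{u+1}=\dots=Y_{u+n}=0\mid\F_u)\geq c_0\Big(\frac{k+1}{k+n+1}\Big)^a\quad\text{on }\{\ell_u=k\}.
\end{equation}
The age increases by one at each step of a run of zeros. For fixed $k$, the events $\{\ell_u=k,\ Y_{u+1}=\dots=Y_{u+n}=0\}$, $t\leq u\leq t+n$, are therefore disjoint. For $k<n$, (\ref{eq:ext}) then gives
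\[
\sum_{u=t}^{t+n}\PP(\ell_u=k\mid\F_t)\leq c_0^{-1}\big(2n/(k+1)\big)^a.
\]
Summing over $k$, we obtain a constant $C_1$ such that
\begin{equation}\label{eq:young}
\EE\big[\#\{u\in[t,t+n]:\ell_u<m\}\mid\F_t\big]\leq C_1n^am^{1-a},\qquad1\leq m\leq n .
\end{equation}

Low times of small age are thus rare. We now show that low times have positive density. Put $\kappa=3/(1-a)$ and
\[
g(\eps)=8A\eps\big(1+\log(4\eps^{-\kappa-1})\big),\qquad\Delta(\eps)=\sum_{i\geq0}g(2^{-i}\eps).
\]
Then $\Delta(\eps)=g(\eps)+\Delta(\eps/2)$, and $\Delta(\eps)\to0$ as $\eps\to0$.

\begin{lemma}\label{lem:dense}
Let $0<\eps\leq\min(1/8,1/(2C_1))$ and $n\geq1$. On the event that $F_t(k)\leq\delta-\Delta(\eps)$ for all $k>\eps n$,
\[
\EE\big[\#\{u\in[t,t+n]:u\text{ is low}\}\mid\F_t\big]\geq\eps n .
\]
\end{lemma}

\begin{proof}
We use induction on $n$, simultaneously for all $t$ and $\eps$, and we condition on $\F_t$. Let $n'=\lfloor\eps^\kappa n\rfloor\leq\eps n$ and $S_u=M_u-M_t-8\eps(u-t)$. Call $u\in(t,t+n]$ a \emph{record} if $S_u=\min_{t\leq s\leq u}S_s$.

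We count records as in the classical Pliss lemma. The increments of $S$ are at least $-2$, so there are at least $-S_{t+n}/2$ records. Their expected number is thus at least $4\eps n$. The set $\mathcal R$ of records in $[t+\eps n,\,t+n-n']$ therefore satisfies $\EE\,\#\mathcal R\geq2\eps n$.

Let $u\in\mathcal R$, and let $k\geq1$ satisfy $k>\eps n'/2$. Then $n<\eps^{-\kappa}(n'+1)\leq3k\eps^{-\kappa-1}$. Since $M_u-M_{u-m}\leq8\eps m$ for $m\leq u-t$, Lemma \ref{lem:abel} gives
\begin{equation}\label{eq:rec}
F_u(k)\leq F_t(u-t+k)+8\eps\sum_{j=k}^{k+n-1}\gamma_j\leq\delta-\Delta(\eps)+g(\eps)=\delta-\Delta(\eps/2).
\end{equation}
If $n'=0$, every $u\in\mathcal R$ is good and the lemma holds. This covers the case $n=1$.

Let $n'\geq1$, and let $\mathcal R'$ be the set of times in $\mathcal R$ that are not low. By (\ref{eq:rec}) and the induction hypothesis for $(\eps/2,n')$, on $\{u\in\mathcal R'\}$ the expected number of low times in $[u,u+n']$, given $\F_u$, is at least $\eps n'/2$. Since $u$ is not low, these times lie in $(u,u+n']$ and have age less than $n'$. Each of them is counted for at most $n'$ values of $u$. By (\ref{eq:young}),
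\[
\frac{\eps n'}2\,\EE\,\#\mathcal R'\leq n'C_1n^a(n')^{1-a}\leq n'C_1\eps^3n .
\]
Thus $\EE\,\#\mathcal R'\leq\eps n$, and $\EE\,\#(\mathcal R\setminus\mathcal R')\geq\eps n$.
\end{proof}

\begin{proof}[End of the proof of Proposition \ref{prop:sub}]
Fix $\eps$ as in Lemma \ref{lem:dense} with $\Delta(\eps)<\delta$. Then fix $\eta\in(0,1)$ with $C_1\eta^{1-a}<\eps/2$. For any $t$ and any history, $F_t(k)\to0$ as $k\to\infty$, so the lemma applies to the interval $[t,n]$ for all large $n$. Subtracting (\ref{eq:young}) with $m=\lceil\eta n\rceil$, we find $u\in[t,n]$ such that
\[
\PP(\ell_u\geq\eta n\mid\F_t)\geq\eps/3.
\]
By (\ref{eq:ext}), this event is followed by $2n$ zeros with conditional probability at least $c_0(\eta/(\eta+2))^a$. In that case $Y_n=\dots=Y_{2n}=0$ and $W_{2n}\leq\overline b+\delta-\Gamma_n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\subsubsection{Assertions (i), (ii) and (iii)}

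In case (i), $\EE|Z_t|\leq\omega_{\underline b}(1)<\infty$, and (\ref{eq:U}) holds by Proposition \ref{prop:super}. In case (ii), (\ref{eq:U}) holds by Proposition \ref{prop:crit}, and tightness follows from
\[
|Z_T|\leq\sum_{j<K}\gamma_j|E_{T-j}|+\Omega_T(K).
\]
In case (iii), $\Gamma_n\to\infty$. Proposition \ref{prop:sub} with $t=0$ then gives the first two claims. It also gives $\PP(\limsup_nB_n\mid\F_t)\geq c_*$ for all $t$, and so $\PP(\limsup_nB_n)=1$ by L\'evy's zero-one law.

\subsubsection{Existence of a stationary solution}\label{sec:exist}

Let $p=0$ in case (i) or (ii). We use the averaging method of Krylov and Bogolyubov. Set $(Y_t,W_t)=(1,0)$ for $t\leq0$, which is consistent with $E_t=0$. Let $U_n$ be uniform on $\{1,\dots,n\}$ and independent of the process. The laws of $(Y_{t+U_n},W_{t+U_n})_{t\in\mathbb Z}$ are tight in $(\mathbb N\times\mathbb R)^{\mathbb Z}$, and any limit point $\PP^*$ is shift invariant.

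Let $f$ be a bounded continuous function of $W_0$ and of finitely many $(Y_s,W_s)$ with $s<0$. The identity
\[
\EE[f\,\ind_{\{Y_0=y\}}]=\EE\big[f\exp(yW_0-e^{W_0})/y!\big]
\]
holds for each shifted process and passes to the limit. This gives the conditional Poisson law. Next, the set
\[
\Big\{\sup_{k\geq K}\Big|W_0-\beta_0-\sum_{j<k}\gamma_jE_{-j}\Big|>\eps\Big\}
\]
is open, so its $\PP^*$-probability is at most $\sup_T\PP(\Omega_T(K)>\eps)$. By (\ref{eq:U}), the series $\sum_j\gamma_jE_{-j}$ converges to $W_0-\beta_0$, $\PP^*$-almost surely. Hence $\PP^*$ is the law of a stationary solution.

\subsubsection{Non-existence of a stationary solution}\label{sec:nonexist}

Let $p=0$ in case (iii), and suppose that a stationary solution exists. Put $\xi_j=E_{1-j}$ and $F_0(k)=\sum_{j\geq1}\gamma_{j+k-1}\xi_j$. This series converges almost surely, being a tail of the series for $W_k$. Formula (\ref{eq:run}) holds with $s=0$ and with $\mathcal G_0$ in place of $\F_s$.

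The $E_t$ are stationary integrable martingale differences, so their averages tend to $0$ in $L^1$. By the ergodic theorem, $\xi_1+\dots+\xi_m=o(m)$ almost surely. For a fixed integer $K\geq1$, as $k\to\infty$,
\begin{align}
F_0(k)&=\sum_{j\leq Kk}\gamma_{j+k-1}\xi_j+\sum_{j>Kk}\gamma_j\xi_j+\sum_{j>Kk}(\gamma_{j+k-1}-\gamma_j)\xi_j\nonumber\\
&\leq o(k\gamma_k)+o(1)+k\gamma_{Kk}\qquad\text{almost surely}.\label{eq:F0}
\end{align}
The first bound follows by summation by parts, the second from the convergence of the series for $W_1$, and the third from $\xi_j\geq-1$. Under (H), letting $K\to\infty$ gives $\limsup_kF_0(k)\leq0$. Since $\beta_0<\beta_c$,
\begin{equation}\label{eq:raabe}
\limsup_k\ k\,e^{\beta_0+F_0(k)-\Gamma_{k-1}}<1\qquad\text{almost surely}.
\end{equation}
By (\ref{eq:run}), $\sum_n\PP(Y_1=\dots=Y_n=0\mid\mathcal G_0)=\infty$ almost surely. On the other hand, as in the recurrence lemma of \cite{Kac47}, stationarity gives
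\[
\sum_{n\geq1}\PP(Y_0>0,\,Y_1=\dots=Y_n=0)=\sum_{n\geq1}\PP(Y_{-n}>0,\,Y_{1-n}=\dots=Y_0=0)\leq1 .
\]
This is a contradiction, because $\PP(Y_0>0)=\EE[1-\exp(-e^{W_0})]>0$.\qed

\subsection{Proof of Theorem \ref{th:ext}}

For fixed $s$, $F_s(k)$ is bounded in $k$. If $\sum e^{-\Gamma_k}=\infty$, then (\ref{eq:run}) gives $\PP(Y_t=0\text{ for all }t>s)=0$ for every $s$.

Assume now that $\sum e^{-\Gamma_k}<\infty$, and let the weights be nonnegative and nonincreasing from the index $j_0$ on. We claim that
\begin{equation}\label{eq:liminf}
\liminf_{s\to\infty}\ \sup_kF_s(k)<\infty\qquad\text{almost surely}.
\end{equation}
Summation by parts gives
\[
F_s(k)=\sum_{m=1}^s(\gamma_{m+k-1}-\gamma_{m+k})(M_s-M_{s-m})+\gamma_{s+k}M_s .
\]
Suppose that $s\geq j_0$ and $M_s=\min_{t\leq s}M_t$. Then $-m\leq M_s-M_{s-m}\leq0$, so only terms with $m<j_0$ can be positive, and $\sup_kF_s(k)\leq2j_0^2\max_j|\gamma_j|$. This proves (\ref{eq:liminf}) when there are infinitely many such times $s$.

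Otherwise, $M$ is bounded below. On this event $M$ converges almost surely, since the martingale stopped at its first passage below $-x$ is bounded below by $-x-1$. The weights have bounded variation, so $F_s(k)$ is then bounded in $(s,k)$, and (\ref{eq:liminf}) holds again.

By (\ref{eq:run}) and (\ref{eq:liminf}), the conditional probability of dying out given $\F_s$ has a positive upper limit almost surely. By L\'evy's zero-one law, the process dies out almost surely.

Finally, let $p=0$ and $\gamma_j\sim cj^{d-1}$, and suppose that a stationary solution exists. The bound (\ref{eq:F0}) only uses the fact that the weights eventually decrease to $0$. It gives $\limsup_kF_0(k)/k^d\leq cK^{d-1}$ for every $K$, whereas $\Gamma_k\sim ck^d/d$. Hence (\ref{eq:raabe}) holds, and we reach the same contradiction as in Section \ref{sec:nonexist}.\qed

\subsection{Proof of Proposition \ref{prop:cov}}

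For the process (\ref{eq:Y})--(\ref{eq:Z}), let $m_n=\max_{t\leq n}\EE V_t$, which is finite. For $k\geq1$ we have $\Gamma_k\leq1+c\log k$ and $Z_t\geq-\Gamma_k+\sum_{j>k}\gamma_jE_{t-j}$. By Chebyshev's inequality, for $t\leq n$,
\[
\PP(V_t>e^{2-\beta_0}k^c)\leq\PP\Big(\sum_{j>k}\gamma_jE_{t-j}<-1\Big)\leq m_n/k .
\]
Thus $\PP(V_t>v)\leq Cm_nv^{-1/c}$ for $v\geq e^{2-\beta_0}$, where $C$ does not depend on $n$. Since $1/c>1$, integration over $v$ gives $m_n\leq v_0+m_n/2$ for a large constant $v_0$. Therefore $\sup_t\EE V_t\leq2v_0$.

Here $\beta_c=-\infty$, so Section \ref{sec:exist} provides a stationary solution. By Fatou's lemma it satisfies $\EE e^{-W_0}\leq2v_0$. Its residuals are then uncorrelated, with variance $\EE e^{-W_0}$. The covariance formula follows from $\sum_{j\geq1}1/(j(j+h))=h^{-1}\sum_{j\leq h}1/j$.\qed

\end{document}
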